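# On the Inversion of the Multivariate Zenga Surface: Characterizations and Exchange of Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

The univariate Zenga curve determines a distribution up to scale. We ask how much of a joint distribution is determined by the quantile-based Zenga surface of Shifna and Sunoj. Call a distribution regular if it has a smooth positive density on a compact box in the open positive orthant. The surface of a regular bivariate distribution misses exactly one real number besides the two scales. An explicit formula recovers every absolutely continuous distribution with finite means that shares this surface. The missing number can always be varied, and as it varies one component becomes more equal in the Lorenz order while the other becomes less equal. On unbounded supports more can be lost. For independent components from the generalized beta family of income models, both marginal Lorenz curves admit arbitrary small smooth deformations that leave the surface unchanged. In dimension $n\ge3$, a regular distribution is determined among regular distributions by its surface and its $(n-1)$-dimensional marginals, but never by its surface and its $(n-2)$-dimensional marginals.

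**Keywords:** Zenga surface, Lorenz order, multivariate quantile function, characterization.

## 1. Introduction

A basic property of the Lorenz curve is that it loses nothing but the unit of measurement. The curve of Zenga (2007) shares this property. For a non-negative random variable with quantile function $Q$ and Lorenz curve $L$, it is
$$
I(u)=1-\frac{u^{-1}\int_0^uQ(p)\,dp}{(1-u)^{-1}\int_u^1Q(p)\,dp}=\frac{u-L(u)}{u\,(1-L(u))},\qquad 0<u<1,
$$
so each of $I$ and $L$ determines the other (see Nair et al., 2012).

Shifna and Sunoj (2026a) extended this curve using the bivariate quantile function of Vineshkumar and Nair (2019). Let $Q_1$ be the quantile function of $X_1$, and let $Q_{21}(u,\cdot)$ be that of $X_2$ given $X_1>Q_1(u)$. Their Zenga surface is
$$
I(u,v)=1-\frac{M^-(u,v)}{M^+(u,v)},\qquad 0<u,v<1,\tag{1.1}
$$
where $M^-$ and $M^+$ are the averages of $Q_1Q_{21}$ over $[0,u]\times[0,v]$ and $[u,1]\times[v,1]$ respectively. The univariate uniqueness property motivated their construction, but they give no inversion result for (1.1).

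The closest results concern vector-valued curves built from conditional Lorenz or Zenga curves. For instance, Shifna and Sunoj (2026b, Theorem 5.1) recover a distribution from its vector-valued Lorenz surface and two conditional mean functions, by differentiating each conditional curve. That method is not available for (1.1), which mixes the two variables and involves two quadrants that do not exhaust the square.

The objective of the present study is to find what the surface (1.1) fails to record. For a smooth positive density on a compact rectangle away from the axes, the answer is one number, which describes how inequality is divided between the two components. The surface and the Gini index of either component then determine the distribution up to scale, while the surface alone never does.

Our starting point is that $1-I$ is, up to a known factor, the ratio of a distribution function to its survival function. Such odds functions have been used for characterization before, for example by Sunoj et al. (2007). We treat only (1.1) and its $n$-variate form, and not the other measures introduced by Shifna and Sunoj (2026a).

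The rest of the paper has four sections. Section 2 shows that the surface and the marginals determine a bivariate distribution, and that both marginals can be needed on unbounded supports. Section 3 gives the inversion formula on rectangles. Section 4 interprets the missing number through the Lorenz order. Section 5 deals with three or more variables.

## 2. Zenga surface and marginal Lorenz curves

**Definition 2.1.** Let $\mathcal A$ be the class of non-negative absolutely continuous random vectors $X=(X_1,X_2)$ with finite means $\mu_1,\mu_2$ and with $m=\int_0^1\int_0^1Q_1Q_{21}<\infty$. We say that $X$ and $Y$ *agree up to scale* if $Y$ is distributed as $(c_1X_1,c_2X_2)$ for some $c_1,c_2>0$.

Vectors that agree up to scale have the same surface. With $U=F_1(X_1)$, the function $Q_{21}(u,\cdot)$ is the quantile function of $X_2$ given $U>u$. Hence $(Q_1,Q_{21})$, even if known only almost everywhere, determines the distribution. We write $L_1,L_2$ for the marginal Lorenz curves, and use superscripts to distinguish vectors.

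The function $g=Q_1Q_{21}/m$ is a positive probability density on $(0,1)^2$. Put
$$
L(u,v)=\int_0^u\!\!\int_0^v g,\qquad \bar L(u,v)=\int_u^1\!\!\int_v^1 g,\qquad G(u)=L(u,1),\qquad H(v)=L(1,v).
$$
Both $G$ and $H$ increase continuously and strictly from $0$ to $1$. Define also
$$
\rho=1-I,\qquad R=\frac{L}{\bar L}=\frac{uv\,\rho}{(1-u)(1-v)},\qquad D=(1-u)(1-v)-uv\,\rho ,
$$
which depend only on the surface, and let $\gamma(v)=G^{-1}(1-H(v))$.

**Lemma 2.1.** *For $X\in\mathcal A$, we have $D(u,v)=0$ if and only if $u=\gamma(v)$. Off this curve,*
$$
L=uv\rho\,\frac{G(\gamma(v))-G(u)}{D},\qquad \bar L=(1-u)(1-v)\,\frac{G(\gamma(v))-G(u)}{D}.\tag{2.1}
$$
*Thus $I$ determines $\gamma$, and $I$, $G$ and $L_1$ determine $X$ up to scale.*

*Proof.* By inclusion and exclusion, $\bar L-L=1-H(v)-G(u)=G(\gamma(v))-G(u)$. Together with $L=R\bar L$, this gives the zero set of $D$ and (2.1). So $I$ and $G$ determine $L$, and hence $Q_1Q_{21}$ up to a constant factor. Finally, $L_1$ determines $Q_1$ up to a constant factor. ∎

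**Theorem 2.1 (Characterization through the marginals).** *Let $X,Y\in\mathcal A$ have the same surface. Then there is a constant $c>0$ such that*
$$
\frac{L_2^Y(v)}{L_2^X(v)}=c\,\frac{G^Y(\gamma(v))}{G^X(\gamma(v))},\qquad 0<v<1.\tag{2.2}
$$
*If they also have the same marginal Lorenz curves, then they agree up to scale.*

*Proof.* As $p\to0$, the distribution of $X_2$ given $U>p$ converges to that of $X_2$. Hence $Q_{21}(p,z)\to Q_2(z)$ for almost all $z$, where $Q_2$ is the quantile function of $X_2$. Also $Q_{21}(p,z)\le Q_2((1+z)/2)$ for $p\le1/2$. By dominated convergence, $\int_0^vQ_{21}(p,z)\,dz\to\mu_2L_2(v)$. Therefore, as $u\to0$,
$$
L(u,v)\sim \frac{\mu_2L_2(v)}{m}\int_0^uQ_1(p)\,dp,\qquad \bar L(u,v)\to1-H(v)=G(\gamma(v)).
$$
It follows that $L_2(v)/G(\gamma(v))$ is a constant multiple of $\lim_{u\to0}R(u,v)/R(u,\tfrac12)$, which depends only on the surface. This proves (2.2).

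If $L_2^X=L_2^Y$, then $G^X$ and $G^Y$ are proportional, and hence equal. Lemma 2.1 completes the proof. ∎

Thus, once the marginals are given, the surface plays the role that the copula plays in Sklar's (1959) theorem. Without the marginals it need not even detect dependence.

**Example 2.1.** The bivariate Pareto distribution $\bar F(x_1,x_2)=(1+x_1+x_2)^{-\alpha}$, $\alpha>2$, has
$$
Q_1(u)Q_{21}(u,v)=\big[(1-u)^{-2/\alpha}-(1-u)^{-1/\alpha}\big]\big[(1-v)^{-1/\alpha}-1\big].
$$
Each bracket is a quantile function. The independent pair with these two quantile functions has the same surface as the Pareto pair.

To construct further examples, we need a test for bivariate quantile functions.

**Lemma 2.2.** *Let $q_1\in C^1(0,1)$ and $q\in C^2((0,1)^2)$ be positive, with $q_1'>0$ and $\partial_vq>0$. Suppose that $q(u,0+)$ and $q(u,1-)$ do not depend on $u$, and put*
$$
C(u,v)=v+(1-u)\,\frac{\partial_uq}{\partial_vq}.
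$$
*If $\partial_vC>0$, $C(u,0+)=0$ and $C(u,1-)=1$ for all $u$, then $(q_1,q)$ is the bivariate quantile function of an absolutely continuous distribution. Its density at $(q_1(u),q(u,v))$ is*
$$
\partial_vC\,/\,(q_1'\,\partial_vq).\tag{2.3}
$$

*Proof.* Let $w(u,\cdot)$ be the inverse of $q(u,\cdot)$. Implicit differentiation gives
$$
-\partial_u\big[(1-u)w(u,y)\big]=C(u,w(u,y)).\tag{2.4}
$$
By hypothesis, the right side is a distribution function in $y$ with density $\partial_vC/\partial_vq$. Take $U$ uniform, let $Y_1=q_1(U)$, and give $Y_2$ this distribution conditionally on $U=u$. Integrating (2.4) over $(u,1)$ gives $P(Y_2\le y\mid U>u)=w(u,y)$, as required. ∎

The next theorem shows that neither marginal can be dropped from Theorem 2.1. Its hypothesis holds for the generalized beta distribution of the second kind with finite mean (McDonald, 1984), which includes the Singh–Maddala, Dagum and Lomax models.

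**Theorem 2.2 (Freedom of the marginals).** *Let $X_1,X_2$ be independent with finite means. Suppose that each has a positive $C^1$ density $f_i$ on $(0,\infty)$ with $xf_i'(x)/f_i(x)$ bounded. Then there is $\delta>0$ with the following property. If $\chi,\psi\in C^\infty[0,1]$ fix $0$ and $1$ and are within $\delta$ of the identity in the $C^6$ norm, then some $Y\in\mathcal A$ has the same surface as $X$ and has marginal Lorenz curves $\chi\circ L_1$ and $\psi\circ L_2$.*

*Proof.* Assume $\mu_1=\mu_2=1$, so that $L_i'=Q_i$. Put $\sigma_i=Q_i/Q_i'$ and $\tau_i=\sigma_iQ_i$.

At $x=Q_i(u)$ we have $\sigma_i=xf_i(x)$ and $\sigma_i'=1+xf_i'(x)/f_i(x)$, so $\sigma_i$ is Lipschitz. Since $1/\sigma_i=(\log Q_i)'$ is not integrable at either end of $(0,1)$, $\sigma_i$ vanishes at both ends. Moreover $(1-u)Q_i(u)\le1$. Hence $\tau_i$ is bounded, and so is $\sigma_i\tau_i'=\tau_i(1+\sigma_i')$.

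Define smooth functions on $[0,1]$ and $[0,1]^2$ by
$$
\varphi(x)=\frac{x\,\psi(1-x)}{(1-x)\,\psi'(0)},\qquad K(x,y)=\frac{\varphi(1-y)-\varphi(x)}{1-x-y},\qquad k=\partial_x\partial_y(xyK).
$$
The functions $(1-x)(1-y)K$ and $xyK$ differ by $\varphi(1-y)-\varphi(x)$, so they have the same mixed derivative $k$. The first vanishes on the edges $x=1$ and $y=1$, and the second on the edges $x=0$ and $y=0$. They are therefore the upper and lower quadrant integrals of $k$.

Since $K=\int_0^1\varphi'(x+z(1-x-y))\,dz$, the function $\eta=\log k(x,y)-\log\chi'(x)$ has $C^2$ norm $O(\delta)$. With $x=L_1(u)$ and $y=L_2(v)$, set
$$
q_1(u)=Q_1(u)\,\chi'(x),\qquad q(u,v)=Q_2(v)\,e^{\eta(x,y)}.
$$
For small $\delta$,
$$
\sigma_1(\log q_1)'=1+\tau_1\chi''/\chi'>0,\qquad \sigma_2\,\partial_v\log q=1+\tau_2\eta_y>0 .
$$
Also $q(u,0+)=0$ and $q(u,1-)=\infty$, and
$$
C=v+(1-u)Q_1(u)\,\frac{\sigma_2\,\eta_x}{1+\tau_2\eta_y}.
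$$
Thus $C(u,0+)=0$ and $C(u,1-)=1$. Further,
$$
\partial_vC=1+(1-u)Q_1(u)\left[\frac{\sigma_2'\eta_x+\tau_2\eta_{xy}}{1+\tau_2\eta_y}-\frac{\eta_x(\sigma_2\tau_2'\eta_y+\tau_2^2\eta_{yy})}{(1+\tau_2\eta_y)^2}\right]=1+O(\delta)
$$
uniformly. Lemma 2.2 gives a vector $Y$ with quantile function $(q_1,q)$. It lies in $\mathcal A$ because $\chi'$ and $\eta$ are bounded.

Since $q_1q=L_1'L_2'\,k(L_1,L_2)$, we get $R^Y=xy/((1-x)(1-y))=R^X$. Clearly $L_1^Y=\chi\circ L_1$. Finally, $Y_2$ has quantile function $q(0+,v)$, which is proportional to $L_2'(v)k(0,L_2(v))$, and
$$
\int_0^yk(0,z)\,dz=yK(0,y)=\psi(y)/\psi'(0).
$$
Hence $L_2^Y=\psi\circ L_2$. ∎

In particular, taking $\chi$ and $\psi$ above the identity makes both components more equal without changing the surface.

## 3. Inversion of the Zenga surface on a rectangle

**Definition 3.1.** A random vector is *regular* if it is supported on a box $\prod_i[a_i,b_i]$ with $0<a_i<b_i<\infty$, and has a strictly positive $C^\infty$ density on this closed box.

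For a regular vector, the distribution function of $X_k$ given $X_j>x_j$, $j<k$, is a ratio of two integrals from which the factors $b_j-x_j$ cancel. It is therefore smooth on the closed box, with positive derivative in $x_k$. So the quantile function is a diffeomorphism of the closed unit cube onto the box, taking each face to the corresponding face.

In the bivariate case it follows that $g,M^\pm,\rho,G,H,\gamma$ are smooth up to the boundary, and that $g,M^\pm,\rho,G',H'$ are positive there. By (2.4), the density is given by (2.3), so $\partial_vC>0$ on the closed square.

We first show that the surface restricts the support of every competing distribution, regular or not.

**Lemma 3.1.** *Let $Y\in\mathcal A$ have the same surface as a regular vector. Then $a(u)=Q_{21}^Y(u,0+)$ and $b(u)=Q^Y_{21}(u,1-)$ do not depend on $u$.*

*Proof.* All symbols refer to $Y$. The functions $\rho,D,\gamma$ are shared with the regular vector, so they are smooth. Fix $0<c<d<1$. Almost everywhere,
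$$
G'(u)=\frac{Q_1(u)E(Y_2\mid U>u)}m\le \frac{Q_1(u)\mu_2}{m(1-u)},
$$
so $G'$ is bounded on $(0,d]$. Since $H$ is convex, $H(v)\le v$. Since $\gamma$ is smooth and $\gamma(1)=0$, we also have $1-H(v)=G(\gamma(v))=O(1-v)$ as $v\to1$.

For $u\in[c,d]$ and small $v$, (2.1) reads $L=vB(u,v)(1-G(u)-H(v))$, where $B=u\rho/D$ is smooth. Differentiate in $u$. For almost every $u$ and all small rational $v$, and then for all small $v$ by continuity,
$$
\frac{Q_1(u)}{m}\cdot\frac1v\int_0^vQ_{21}(u,z)\,dz=(1-G(u)-H(v))\,\partial_uB-G'(u)B .
$$
The right side differs from its limit at $v=0$ by $O(v)$, uniformly in $u$. Hence $\int_0^v(Q_{21}(u,z)-a(u))\,dz=O(v^2)$. Using this with $2v$ in place of $v$, monotonicity gives $Q_{21}(u,v)-a(u)=O(v)$. So there are $\kappa,\varepsilon_0>0$ with
$$
P\big(U>u,\;Y_2\le a(u)+\varepsilon\big)\ge\kappa\varepsilon,\qquad 0<\varepsilon\le\varepsilon_0,\tag{3.1}
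$$
for almost every $u\in[c,d]$. Now $a(u)$ is the essential infimum of $Y_2$ on $\{U>u\}$, so it is non-decreasing and right continuous. Hence (3.1) holds for every $u\in[c,d)$.

Suppose that $a$ jumps at $u_0\in(c,d)$. For $\varepsilon$ smaller than the jump and $u<u_0$, the left side of (3.1) is at most $u_0-u$. This contradicts (3.1) as $u\uparrow u_0$, so $a$ is continuous on $(c,d)$.

Suppose next that $\Delta=a(u'')-a(u')>0$ for some $c<u'<u''<d$. For large $N$, choose $u'=u_0<\dots<u_N=u''$ with $a(u_{j+1})-a(u_j)=\Delta/N$. By (3.1), each of the disjoint events
$$
\{u_j<U\le u_{j+1},\ a(u_j)\le Y_2\le a(u_{j+1})\}
$$
has probability at least $\kappa\Delta/N$. Their union has probability at least $\kappa\Delta$, and it confines $Y$ to a set of area at most $Q_1(u'')\Delta/N$. This contradicts absolute continuity as $N\to\infty$. Since $c$ and $d$ are arbitrary, $a$ is constant.

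Near $v=1$, (2.1) reads $\bar L=(1-v)\bar B(u,v)(1-G(u)-H(v))$, where $\bar B=(1-u)/D$ is smooth. The same differentiation, with $1-H(v)=O(1-v)$, shows that $b(u)$ is finite and that $b(u)-Q_{21}(u,v)=O(1-v)$. The preceding argument, applied to $-Y_2$, shows that $b$ is constant. ∎

For $Y\in\mathcal A$, let $t_Y\in(0,1)$ be the unique solution of
$$
L_1^Y(t)+G^Y(t)=1 .
$$
From the lower and upper edges of the surface, form
$$
r_0(u)=\frac{u\,\rho(u,0)}{1-u},\qquad r_1(u)=\frac{u\,\rho(u,1)}{1-u}.
$$
For $t\in(0,1)$, put $P_t=r_0/r_0(t)$ and $S_t=r_1/r_1(t)$, and define
$$
\lambda_t=\frac{P_t(S_t-1)}{P_tS_t-1},\qquad G_t=\frac{S_t(P_t-1)}{P_tS_t-1},\tag{3.2}
$$
with the values at $u=t$ given by continuity.

**Theorem 3.1 (Inversion formula).** *Let $Y\in\mathcal A$ have the same surface as a regular vector, and let $t=t_Y$. Then $L_1^Y=\lambda_t$ and $G^Y=G_t$. Up to scale, the quantile function of $Y$ is given almost everywhere by*
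$$
Q_1=\lambda_t',\qquad Q_{21}=\frac1{\lambda_t'}\,\partial_u\partial_v\left[uv\rho\,\frac{G_t(\gamma(v))-G_t(u)}{D}\right].\tag{3.3}
$$
*In particular, the surface and the number $t_Y$ determine $Y$ up to scale.*

*Proof.* Let $a,b$ be the constants in Lemma 3.1, and put $\alpha=a\mu_1/m$ and $\beta=b\mu_1/m$. By monotone convergence, $L/v\to\alpha L_1(u)$ as $v\to0$, and $\bar L/(1-v)\to\beta(1-L_1(u))$ as $v\to1$. Taking the limits of $R/v$ and $(1-v)R$ gives
$$
r_0=\frac{\alpha L_1}{1-G},\qquad r_1=\frac{G}{\beta(1-L_1)}.\tag{3.4}
$$
Hence $0<\alpha,\beta<\infty$, and $r_0,r_1$ are strictly increasing.

At $u=t$, (3.4) gives $\alpha=r_0(t)$ and $\beta=1/r_1(t)$. It therefore becomes the linear system
$$
L_1=P_t(1-G),\qquad G=S_t(1-L_1).
$$
For $u\ne t$ we have $P_tS_t\neq1$, and the unique solution is (3.2). Now (3.3) follows from (2.1). ∎

So at most one number is missing. The next theorem shows that this number can always be varied, and that the surface itself can be varied independently.

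**Theorem 3.2 (Realization).** *Let $X$ be a regular bivariate vector. There is a neighbourhood of $(1-I^X,t_X)$ in $C^\infty([0,1]^2)\times(0,1)$ in which every pair $(\rho,t)$ equals $(1-I^Y,t_Y)$ for some regular $Y$.*

*Proof.* Call $(1-I^X,t_X)$ the base point. We show that (3.2) and (3.3) define a regular vector for all $(\rho,t)$ near it. If a smooth function $f$ vanishes at $s$, then
$$
\frac{f(u)}{u-s}=\int_0^1f'(s+z(u-s))\,dz .
$$
This quotient is smooth and depends continuously on $(f,s)$, also in the presence of a further variable. All continuity statements refer to the $C^\infty$ topology.

*Step 1: the functions $\lambda_t$ and $G_t$.* Multiply the numerators and the denominator in (3.2) by $(1-u)^2$. They become smooth on $[0,1]$, and they vanish at $u=t$.

At the base point, (3.4) shows that $(r_0r_1)'>0$ on $(0,1)$. The new denominator equals $-1$ at $u=0$ and is positive at $u=1$. Its quotient by $u-t$ is therefore positive on $[0,1]$, and it remains so nearby. Hence $\lambda_t$ and $G_t$ are smooth and depend continuously on $(\rho,t)$. Both equal $0$ at $0$ and $1$ at $1$, and
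$$
\lambda_t=P_t(1-G_t),\qquad G_t=S_t(1-\lambda_t).\tag{3.5}
$$

*Step 2: the product of the quantile functions.* Let $M=\bar L^X/((1-u)(1-v))$, a fixed smooth positive function on the closed square. At the base point, $MD=1-G^X(u)-H^X(v)$. So $\partial_u(MD)<0$ on the closed square for all nearby $\rho$.

Also $D(0,v)=1-v\ge0\ge-v\rho(1,v)=D(1,v)$. Thus $D(\cdot,v)$ has exactly one zero $\gamma(v)$ in $[0,1]$, and this zero is simple. We have $\gamma(0)=1$ and $\gamma(1)=0$. By the implicit function theorem, $\gamma$ is smooth and depends continuously on $\rho$.

Dividing the numerator and denominator by $u-\gamma(v)$ shows that
$$
K=\frac{G_t(\gamma(v))-G_t(u)}{D}
$$
is smooth and depends continuously on $(\rho,t)$. It equals $M$ at the base point, so it is positive nearby.

Put $L=uv\rho K$, $\bar L=(1-u)(1-v)K$ and $g=\partial_u\partial_vL$. Then $\bar L-L=G_t(\gamma(v))-G_t(u)$, so $\partial_u\partial_v\bar L=g$ as well. Since $L$ vanishes on the edges $u=0$, $v=0$ and $\bar L$ on the edges $u=1$, $v=1$, they are the lower and upper quadrant integrals of $g$. The corresponding averages are $\rho K$ and $K$, and their ratio is $\rho$.

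*Step 3: the edges.* We have $K(u,0)=(1-G_t)/(1-u)$ and $K(u,1)=G_t/(u\rho(u,1))$. By (3.5),
$$
\int_0^ug(z,0)\,dz=r_0(1-G_t)=r_0(t)\lambda_t,\qquad \int_u^1g(z,1)\,dz=\frac{G_t}{r_1}=\frac{1-\lambda_t}{r_1(t)}.
$$
At the base point $\lambda_t'>0$ on $[0,1]$, so this also holds nearby. Put $q_1=\lambda_t'$ and $q=g/\lambda_t'$. Then $q(u,0)=r_0(t)$ and $q(u,1)=1/r_1(t)$ for all $u$.

*Step 4: positivity.* At the base point, $(q_1,q)$ is the quantile function of a rescaling of $X$. So $q_1$, $q_1'$, $q$, $\partial_vq$ and $\partial_vC$ are positive up to the boundary, and they remain positive nearby. Step 3 gives $C(u,0)=0$ and $C(u,1)=1$.

Lemma 2.2 now yields a vector $Y$, which is regular by (2.3). It has $1-I^Y=\rho$ by Step 2. Moreover $L_1^Y=\lambda_t$ and $G^Y=L(\cdot,1)=G_t$, so (3.5) at $u=t$ gives $t_Y=t$. ∎

By Theorems 3.1 and 3.2, the map $X\mapsto(I^X,t_X)$ is a bijection from the regular bivariate distributions, taken up to scale, onto an open subset of $C^\infty([0,1]^2)\times(0,1)$. In particular, every sufficiently small smooth perturbation of a regular Zenga surface is again a Zenga surface.

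## 4. Exchange of inequality between the components

We now identify what changes when $t$ is varied with the surface held fixed.

**Theorem 4.1 (Exchange law).** *Let $Y,Z\in\mathcal A$ both have the surface of a given regular vector. Then*
$$
\frac{L_2^Y(v)}{L_2^Z(v)}=\frac{1-L_1^Y(\gamma(v))}{1-L_1^Z(\gamma(v))},\qquad 0<v<1.\tag{4.1}
$$
*If $t_Y<t_Z$, then $L_1^Y>L_1^Z$ and $L_2^Y<L_2^Z$ throughout $(0,1)$.*

*Proof.* By (3.4), $G^Y/G^Z$ is a constant multiple of $(1-L_1^Y)/(1-L_1^Z)$. So (2.2) gives (4.1) up to a constant factor. Both sides tend to $1$ as $v\to1$, so the factor is $1$.

Now let $t=t_Y<t_Z$. Write $\ell=L_1^Z$ and $G=G^Z$, with values $\ell_*$ and $G_*$ at $t$. Then $\ell_*+G_*<1$. Using (3.4) for $Z$,
$$
S_t-1=\frac{G_*(\ell-\ell_*)+(1-\ell_*)(G-G_*)}{G_*(1-\ell)},\qquad 1-\frac1{P_t}=\frac{(1-G_*)(\ell-\ell_*)+\ell_*(G-G_*)}{\ell\,(1-G_*)} .
$$
For $u\ne t$, put $\theta=(G-G_*)/(\ell-\ell_*)$. By (3.2),
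$$
\frac{L_1^Y}{1-L_1^Y}=\frac{S_t-1}{1-1/P_t}=\frac{\ell}{1-\ell}\cdot\frac{1+\theta\,(1-\ell_*)/G_*}{1+\theta\,\ell_*/(1-G_*)}.
$$
Here $(1-\ell_*)/G_*>1>\ell_*/(1-G_*)$. Also $\theta$ lies between the constants $\alpha,\beta$ of $Z$, because $G'/\ell'=\mu_1E(Z_2\mid U>u)/m$ almost everywhere. So the last factor is bounded below by a constant greater than $1$.

Hence $L_1^Y>\ell$ on $(0,1)$, including at $u=t$ by continuity. Then (4.1) gives $L_2^Y<L_2^Z$. ∎

**Corollary 4.1.** *A regular bivariate distribution is never determined up to scale by its Zenga surface. It is determined up to scale, within $\mathcal A$, by the surface together with the Gini index or the Zenga index of either component.*

*Proof.* The first statement follows from Theorem 3.2. Both indices are strictly decreasing functionals of the Lorenz curve. By Theorem 4.1, each of them is strictly monotone in $t$ when the surface is fixed. Theorem 3.1 completes the proof. ∎

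For independent components, the whole family can be written down.

**Example 4.1.** Let $X$ be regular with independent components, and put
$$
T_c(x)=\frac{cx}{1+(c-1)x},\qquad c>0 .
$$
This is the proportional odds transformation of Marshall and Olkin (1997). Both $r_0$ and $r_1$ are multiples of $L_1/(1-L_1)$, so $P_t=S_t$. Hence $\lambda_t=T_c\circ L_1$ with $c=(1-L_1(t))/L_1(t)$. Since $L_1(\gamma(v))=1-L_2(v)$, (4.1) shows that the second Lorenz curve is $T_{1/c}\circ L_2$.

An independent pair with these Lorenz curves has the same $R$ as $X$. By Theorem 2.1, every member of $\mathcal A$ with the surface of $X$ is such an independent pair. This contrasts with Example 2.1.

Take both components uniform on $[1,2]$, so that $L_i(u)=(2u+u^2)/3$. The second derivative of $T_c\circ L_i$ has the sign of
$$
1-(c-1)\big((1+u)^2+\tfrac13\big).
$$
Applying this to $c$ and $1/c$, the admissible values are exactly $13/16\le c\le16/13$. Over this range, the Gini index of the first component falls from about $0.178$ to about $0.043$. That of the second rises from about $0.043$ to about $0.178$. The Zenga surface is the same throughout.

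## 5. Multivariate Zenga surface

We use the recursive quantile function $Q=(Q_1,Q_{21},\dots,Q_{n\cdots1})$ of Shifna et al. (2024). Its $k$th component is the $u_k$-quantile of $X_k$, given that each earlier variable exceeds the corresponding earlier component of $Q$. Thus $\bar F(Q(\mathbf u))=\prod_i(1-u_i)$.

In this section $g$ is the product of the components of $Q$, without normalization. Let $L$ and $\bar L$ be its integrals over $\prod_i[0,u_i]$ and $\prod_i[u_i,1]$. The multivariate Zenga surface is given by
$$
R=\frac{L}{\bar L}=(1-I(\mathbf u))\prod_{i=1}^n\frac{u_i}{1-u_i}.
$$
Write $\partial=\partial_1\cdots\partial_n$ and $N=\bar L-(-1)^nL$. Since $\partial L=g$ and $\partial\bar L=(-1)^ng$, we have $\partial N=0$.

**Theorem 5.1.** *Let $n\ge3$, and let $X$ be a regular $n$-dimensional vector.*

*(i) A regular vector with the same surface and the same $(n-1)$-dimensional marginals as $X$ has the same distribution as $X$.*

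*(ii) There is a family of distinct regular distributions, indexed by a neighbourhood of zero in an infinite-dimensional vector space, all with the same surface and the same $(n-2)$-dimensional marginals as $X$.*

*Proof.* Let $g^{(i)}$ be the function $g$ for the vector with $X_i$ deleted.

(i) On the face $u_i=0$, the $i$th component of $Q$ equals $a_i$, and conditioning on $X_i>a_i$ has no effect. So $g=a_ig^{(i)}$ on this face, and the marginals determine $\lim_{u_i\to0}L/u_i$. The surface determines $\lim_{u_i\to0}R/u_i$, which is positive and finite when the other coordinates lie in $(0,1)$. The quotient of these limits is $\bar L$ on the face, and there $\bar L=N$.

Since $\partial N=0$, the value $N(\mathbf u)$ is an alternating sum of values of $N$ on the faces $u_i=0$. Hence $N$ is determined everywhere. Now $\bar L\,(1-(-1)^nR)=N$, and $\{R=1\}$ is nowhere dense because $R$ is strictly increasing in $u_1$. So $\bar L$ is determined, and with it $g$ and $Q_{n\cdots1}=g/g^{(n)}$. The other components of $Q$ are given by the distribution of $(X_1,\dots,X_{n-1})$.

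(ii) For $j=1,2$, let $\Omega_j$ be the part of the closed cube in which all coordinates other than $u_j$ lie in $(0,1)$. We first construct an infinite-dimensional space of smooth functions $K$, compactly supported in $\Omega_1\cup\Omega_2$, such that $\partial(NK)=0$.

If $n$ is odd, then $N=\bar L+L>0$ on $\Omega_1$. Take $K=e(u_2,\dots,u_n)/N$, with $e\in C_c^\infty((0,1)^{n-1})$.

If $n$ is even, then on $\Omega_j$ we have $\partial_jN<0$, with $N>0$ at $u_j=0$ and $N<0$ at $u_j=1$. So the zeros of $N$ in $\Omega_1\cup\Omega_2$ form a smooth hypersurface $\Sigma$ in the open cube. The projection $\pi_j$ that deletes $u_j$ maps $\Sigma$ diffeomorphically onto $(0,1)^{n-1}$. For $e\in C_c^\infty(\Sigma)$, put $e_j=e\circ(\pi_j|_\Sigma)^{-1}$, extended by zero, and
$$
E(\mathbf u)=e_1(u_2,u_3,\dots,u_n)-e_2(u_1,u_3,\dots,u_n).
$$
Then $\partial E=0$, and $E$ is compactly supported in $\Omega_1\cup\Omega_2$. Also $E=0$ on $\Sigma$, where the gradient of $N$ does not vanish. So $K=E/N$, extended by zero, is smooth.

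In both cases $e\mapsto K$ is linear and injective, as is seen on the face $u_1=0$.

Put $h=\partial(KL)$. Since $KL$ vanishes on the faces $u_i=0$, it is the lower orthant integral of $h$. In particular, $K\mapsto h$ is injective. The function $K\bar L=NK+(-1)^nKL$ vanishes on the faces $u_i=1$ and has mixed derivative $(-1)^nh$, so it is the upper orthant integral of $h$. The orthant integrals of $g+h$ are therefore $(1+K)L$ and $(1+K)\bar L$. For small $K$, their ratio is $R$.

It remains to realize $g+h$. Let $Q^h$ be obtained from $Q$ by adding $h/g^{(n)}$ to its last component. As $n\ge3$, $h$ vanishes on the faces $u_n=0$ and $u_n=1$. If $h$ is small in the $C^n$ norm, then $Q^h$ is again a triangular diffeomorphism of the cube onto the box, preserving the faces. Define $\bar F^h$ by
$$
\bar F^h(Q^h(\mathbf u))=\prod_{i=1}^n(1-u_i).
$$
This function vanishes on the faces $x_i=b_i$, equals $1$ at $(a_1,\dots,a_n)$, and is $C^n$-close to $\bar F$. So $(-1)^n\partial\bar F^h>0$, and $\bar F^h$ is the survival function of a regular vector.

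Setting the trailing coordinates $u_{k+1},\dots,u_n$ equal to zero, for each $k$ in turn, shows that this vector has quantile function $Q^h$. Its product of quantile functions is $g+h$, so it has the surface of $X$. Distinct $h$ give distinct distributions.

Finally, $h=0$ wherever two coordinates of $\mathbf u$ vanish, because such points lie outside $\Omega_1\cup\Omega_2$. Hence $\bar F^h=\bar F$ wherever $x_i=a_i$ and $x_j=a_j$ with $i\ne j$. All $(n-2)$-dimensional marginals are therefore unchanged. ∎

For regular distributions, then, the information lost by the Zenga construction, apart from scale, is nothing in one dimension, one real number in two dimensions, and infinite-dimensional in three or more.

## References

Marshall, A. W. and Olkin, I. (1997). A new method for adding a parameter to a family of distributions with application to the exponential and Weibull families. *Biometrika*, 84(3):641–652.

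McDonald, J. B. (1984). Some generalized functions for the size distribution of income. *Econometrica*, 52(3):647–663.

Nair, N. U., Nair, K. R. M., and Sreelakshmi, N. (2012). Some properties of the new Zenga curve. *Statistica & Applicazioni*, X(1):43–52.

Shifna, P. R., Nair, N. U., and Sunoj, S. M. (2024). Multivariate Leimkuhler curve: Properties and applications to analysis of bibliometric data. *Sankhya A*, 86(2):999–1024.

Shifna, P. R. and Sunoj, S. M. (2026a). On some multivariate extensions to Zenga curve: Properties and applications. arXiv:2604.10555.

Shifna, P. R. and Sunoj, S. M. (2026b). A conditional quantile approach to vector-valued bivariate Lorenz surfaces: Properties and applications. arXiv:2607.19780.

Sklar, A. (1959). Fonctions de répartition à n dimensions et leurs marges. *Publications de l'Institut de Statistique de l'Université de Paris*, 8:229–231.

Sunoj, S. M., Sankaran, P. G., and Maya, S. S. (2007). Characterizations of distributions using log odds rate. *Statistics*, 41(5):443–451.

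Vineshkumar, B. and Nair, N. U. (2019). Bivariate quantile functions and their applications to reliability modelling. *Statistica*, 79(1):3–21.

Zenga, M. (2007). Inequality curve and inequality index based on the ratios between lower and upper arithmetic means. *Statistica & Applicazioni*, V(1):3–27.
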